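# Approximating smooth functions by fully connected sigmoid networks with the best possible constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langer showed that fully connected deep neural networks (DNNs) with sigmoid activation function and $W_0$ weights in total approximate $p$-smooth functions of $d$ variables with error $O(W_0^{-p/d})$. Her weights depend continuously on the target function, and under this restriction the order cannot be improved. We determine how far the constant can be improved. For all $p$ and $d$, three hidden layers come within a factor $1+o(1)$ of the best continuous approximation method of any kind with $W_0$ parameters. At a larger fixed depth, this holds with polynomially bounded weights. For $d=1$ the constant is explicit, and every architecture with at least two hidden layers attains it as its smallest width grows. For Sobolev classes in $L_2$ we obtain an explicit constant in every dimension.

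## 1 Introduction

Sigmoid networks approximate every continuous function on a cube [2]. Quantitative versions of this statement relate the error to the size of the network and to the smoothness of the function. We use the following notion of smoothness.

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. We call $f:\mathbb R^d\to\mathbb R$ *$(p,C)$-smooth* if it is $q$ times continuously differentiable and
$$|\partial^jf(x)-\partial^jf(z)|\le C\|x-z\|^s$$
for all $x,z\in\mathbb R^d$ and all multi-indices $j$ of order $q$.

Mhaskar [13] obtained the rate $n^{-p/d}$ with one hidden layer of $n$ neurons and unrestricted weights. De Ryck, Lanthaler and Mishra [4] gave explicit error bounds for two hidden layers. Building on [7], Langer [9] obtained the rate $r^{-2p/d}\asymp W_0^{-p/d}$ with fixed depth, width $r$ and polynomially bounded weights. Here $W_0$ counts all weights, including those equal to zero. Liu, Wang, Wu and Zhang [10] have since made the depth independent of $p$ and $d$.

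The weights in [9] are computed from derivatives of $f$ on a grid, so they depend continuously on $f$. By a theorem of DeVore, Howard and Micchelli [5], no such construction has a better order. Discontinuous constructions can gain a logarithmic factor at fixed depth, as shown for ReLU networks in [16, 14], and a power at growing depth [17].

All these bounds lose at least a constant factor. So does the comparison of ReLU networks with free-knot splines in [3]. The loss can be large: for $d=p=1$, the network of [9] has about $4032M^2$ weights for a grid of $M^2$ cells. This raises the question of how much of the loss is forced by the fully connected architecture.

We show that asymptotically none of it is. The main tool is a construction in which almost every entry of every weight matrix between hidden layers is the coefficient of its own Gaussian. To our knowledge, this gives the first exact asymptotic constants for fully connected sigmoid networks on smoothness classes.

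Several ideas come from earlier work:

- Splitting exponents into two summands is due to Paterson and Stockmeyer [15]. Linearization in a hidden weight matrix is used for interpolation in [12].
- Reusing one optimal code on many blocks is Lupanov's principle of local coding [11]. The resulting limit is analogous to mean dimension [6].
- The connection between flat Gaussians and band-limited functions is classical [1].
- The $2^d$ shifted partitions are adapted from [7, 9].

Our networks use $\sigma(x)=1/(1+e^{-x})$. A network with $L$ hidden layers and width vector $\mathbf k=(k_1,\dots,k_L)$ is a function
$$f_w=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0 ,$$
where $A_\ell:\mathbb R^{k_\ell}\to\mathbb R^{k_{\ell+1}}$ is affine, $k_0=d$, $k_{L+1}=1$, and $\sigma$ acts componentwise. The vector $w$ of all weights, including biases, has length
$$W_0=\sum_{\ell=0}^L(k_\ell+1)k_{\ell+1}.$$

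### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\infty,D}$ for the supremum norm on $D$. The relation $u\sim v$ means $u/v\to1$. We write $U\oplus V$ for a sumset in which every element has a unique representation.

Let $\mathcal H(p,C,B)$ be the set of $(p,C)$-smooth functions whose derivatives of order at most $q$ are bounded by $B$ at the origin. Up to the value of the bound, this is the assumption of [9]. Under locally uniform convergence this set is a compact metric space. By the Arzelà–Ascoli theorem, convergence in it implies locally uniform convergence of the derivatives up to order $q$.

We fix $a,C,B>0$ and put $Q=[-a,a]^d$ and $\mathcal H=\mathcal H(p,C,B)$. The letter $c$ denotes positive constants depending only on $p,d,a,C,B$.

### 1.2 Outline

Section 2 states the results. Section 3 constructs networks for Gaussian sums and trigonometric polynomials. Section 4 proves the theorems. The proof of one lemma, which controls the size of the weights, is in the Supplement.

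## 2 Main results

The error of an architecture under continuous weight selection is
$$E(\mathbf k)=\inf_{w}\ \sup_{f\in\mathcal H}\|f-f_{w(f)}\|_{\infty,Q},$$
where $w$ ranges over the continuous maps $\mathcal H\to\mathbb R^{W_0}$. We write $E(\mathbf k,\alpha)$ if all weights must also be bounded by $\alpha$.

We compare networks with arbitrary continuous methods. A *code* of length $n$ and accuracy $\epsilon$ for a compact class $\mathcal K$ on a box $D$ is a pair of continuous maps $A:\mathcal K\to[-1,1]^n$ and $\Phi:[-1,1]^n\times D\to\mathbb R$ with
$$|f(x)-\Phi(Af,x)|\le\epsilon\qquad(f\in\mathcal K,\ x\in D).$$
Let $\delta_n$ be the infimum of the accuracies of codes of length $n$ for $\mathcal H$ on $Q$. This is the manifold width of [5]. A continuous weight selection is bounded on $\mathcal H$, so after rescaling it is a code. Hence
$$E(\mathbf k,\alpha)\ge E(\mathbf k)\ge\delta_{W_0}.\tag{1}$$

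Let $\Psi$ be the $2\pi$-periodic function with mean zero and
$$\Psi^{(q)}(t)=\tfrac12\bigl(2\operatorname{dist}(t,\pi\mathbb Z)\bigr)^s\operatorname{sign}(\sin t).$$
Put $K_p=\|\Psi\|_\infty$. Thus $K_p=\pi^p/2$ for $p\le1$. For integer $p$ it is Favard's constant, for example $K_2=\pi^2/8$.

**Theorem 1.** *Let $d=1$ and $p>0$. As $\min_{1\le\ell\le L}k_\ell\to\infty$,*
$$E(\mathbf k)\sim C\,K_p\Bigl(\frac{2a}{\pi W_0}\Bigr)^p,$$
*uniformly over all depths $L\ge2$ and all width vectors $\mathbf k\in\mathbb N^L$.*

**Theorem 2.** *For all $d\in\mathbb N$ and $p>0$ there is $\kappa=\kappa(p,d)\in(0,\infty)$ such that*
$$\delta_n\sim\kappa\,C\,(2a)^p\,n^{-p/d}.$$
*Fully connected sigmoid networks attain this constant:*

*a) Let $L\ge3$ be fixed and $\mathbf k=(r,\dots,r,k)\in\mathbb N^L$, where $k\to\infty$ and $k=o(r)$. Then $E(\mathbf k)\sim\delta_{W_0}$.*

*b) There are $L$ and $\gamma$, depending only on $p$ and $d$, such that for $k=\lceil r^{9/10}\rceil$ and $\mathbf k=(k,\dots,k,r,r,k)\in\mathbb N^L$ we have $E(\mathbf k,r^\gamma)\sim\delta_{W_0}$ as $r\to\infty$.*

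For the third result, let $\mathcal S$ be the set of real functions that are $2a$-periodic in each variable, have mean bounded by $B$, and satisfy $\|(-\Delta)^{p/2}f\|_{L_2(Q)}\le C$. Define $E_2(\mathbf k)$ like $E(\mathbf k)$, using $\mathcal S$ and the norm and topology of $L_2(Q)$. Let $v_d$ be the volume of the Euclidean unit ball.

**Theorem 3.** *Let $d\in\mathbb N$, $p>0$ and $L\ge2$ be fixed, and let $\mathbf k=(r,\dots,r)\in\mathbb N^L$. As $r\to\infty$,*
$$E_2(\mathbf k)\sim C\Bigl(\frac a\pi\Bigr)^p\Bigl(\frac{v_d}{W_0}\Bigr)^{p/d}.$$

**Remark 1.** One aim of [9] is to understand which topology guarantees a given accuracy. Theorem 1 says that for $d=1$ only the total number of weights matters, even for the leading constant. It also gives $\kappa(p,1)=K_p/\pi^p$.

**Remark 2.** A network of any depth with $n$ hidden neurons has $W_0\le n^2/4+O(n)$, since each connection between hidden layers joins an odd layer to an even one. By (1) and Theorem 2 a) with $L=3$, the least number of neurons that gives accuracy $\epsilon$ under continuous selection is therefore
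$$(2+o(1))\bigl(\kappa C(2a)^p/\epsilon\bigr)^{d/(2p)}.$$

**Remark 3.** The results have the following limits.

- The lower bounds need continuity. The logarithmic gain in [16, 14] carries over to sigmoid networks by Lemma 8 of [9].
- Only Theorem 2 b) bounds the size of the weights.
- We have no formula for $\kappa(p,d)$ when $d\ge2$.
- For $d\ge2$ and $L\ge3$ layers of equal width, Theorem 2 a) places $E(\mathbf k)/\delta_{W_0}$ between $1$ and $((L-1)/(L-2))^{p/d}+o(1)$. We do not determine the limit in this case.

## 3 Approximating different function classes by DNNs

### 3.1 Some computing operations for DNNs

In this section networks may have several outputs. Networks of equal depth can be run in parallel, which adds their widths. They can also be composed, by merging adjacent affine maps, and padded with unused neurons.

We call a family of functions $S_\theta(x)$, $\theta\in\mathbb R^N$, *representable with widths $\mathbf k$* if the following holds. On every compact set of pairs $(x,\theta)$, it can be approximated uniformly, to any accuracy, by a sigmoid network with widths $\mathbf k$ whose weights are continuous in $\theta$.

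An *ideal network* is a layered network with affine outputs whose units have the form
$$e^u,\qquad u,\qquad u^2,\qquad ve^u .$$
Here $u$ and $v$ are affine functions of the preceding layer. Units of the first two kinds count once towards the width, and the others count twice.

**Lemma 1.** *An ideal network whose coefficients are continuous in $\theta$ is representable with the same depth and widths.*

**Proof.** As $h\to0$ we have, locally uniformly,
$$\frac{e^{hu}-1}h\to u,\qquad\frac{e^{hu}+e^{-hu}-2}{h^2}\to u^2,\qquad\frac{e^{u+hv}-e^u}h\to ve^u.$$
Moreover,
$$|e^T\sigma(u-T)-e^u|\le e^{2u-T}.\tag{2}$$
So each unit is a locally uniform limit of affine combinations of one or two sigmoid neurons. We absorb these combinations into the next affine map. On a compact set of $(x,\theta)$ all intermediate values are bounded, and uniform convergence follows layer by layer. ∎

### 3.2 Approximation of Gaussian sums

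A *Gaussian sum* with finite set of centers $\Gamma\subset\mathbb R^d$ is a function
$$\sum_{z\in\Gamma}\theta_z\,e^{-\lambda\|x-z\|^2}.$$
The coefficients $\theta_z$ are the parameters. In Lemmas 2 and 3, $\lambda>0$ is arbitrary and the widths do not depend on it.

**Lemma 2.** *Let $L\ge2$, and let $\Lambda_1,\dots,\Lambda_L\subset\mathbb R^d$ be finite. For $\ell\ge2$, assume that $\Lambda_\ell$ is the disjoint union of sets $\Lambda_\ell^i=U_\ell^i\oplus V_\ell$, $i=1,\dots,n$. Then $n$ Gaussian sums with respective sets of centers*
$$\Gamma^i=\bigcup_{\ell=2}^L(\Lambda_{\ell-1}+\Lambda_\ell^i)$$
*are jointly representable with widths*
$$k_\ell=|\Lambda_\ell|+2|\Lambda_\ell|/|V_\ell|+|V_{\ell+1}|+3d+n.$$
*Terms containing $V_1$ or $V_{L+1}$ are omitted.*

**Proof.** *Step 1: Network architecture.* Put
$$G_{\ell,\mu}(x)=\begin{cases}\exp(2\lambda\mu\cdot x),&\ell\text{ odd},\\ \exp(2\lambda\mu\cdot x-\lambda\|x\|^2),&\ell\text{ even}.\end{cases}$$
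Then
$$G_{\ell-1,\mu}(x)\,G_{\ell,\nu}(x)=e^{\lambda\|\mu+\nu\|^2}e^{-\lambda\|x-\mu-\nu\|^2}.\tag{3}$$

We build an ideal network depending on a number $\delta>0$. Layer $\ell$ carries the coordinates of $x$ and their squares, which takes width at most $3d$. It also contains the units $e^{2\lambda v\cdot x}$ for $v\in V_{\ell+1}$. Thus $\log G_{\ell,\mu}$ is affine in the preceding layer. This includes $\ell=1$, where no square is needed.

The main units are $y_{1,\mu}=G_{1,\mu}$ for $\mu\in\Lambda_1$, and
$$y_{\ell,\nu}=\exp\Bigl(\log G_{\ell,\nu}+\delta\sum_{\mu\in\Lambda_{\ell-1}}b^\ell_{\mu\nu}\,y_{\ell-1,\mu}\Bigr)\qquad(\ell\ge2,\ \nu\in\Lambda_\ell).$$
For each $i$ and each $z\in\Gamma^i$, fix one representation $z=\mu+\nu$ with $\mu\in\Lambda_{\ell-1}$ and $\nu\in\Lambda_\ell^i$. Set $b^\ell_{\mu\nu}=\theta_z^ie^{-\lambda\|z\|^2}$ for this representation. All other $b^\ell_{\mu\nu}$ are zero.

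For $\ell\ge2$ we add the units
$$G_{\ell,u}\sum_{v\in V_\ell}e^{2\lambda v\cdot x}\qquad(u\in U_\ell^i,\ 1\le i\le n).$$
They are of the fourth kind and take width $2|\Lambda_\ell|/|V_\ell|$. For fixed $i$ their sum is $\sum_{\nu\in\Lambda_\ell^i}G_{\ell,\nu}$. Hence
$$T_\ell^i=\frac1\delta\sum_{\nu\in\Lambda_\ell^i}(y_{\ell,\nu}-G_{\ell,\nu})$$
is a linear function of layer $\ell$. We pass on the partial sums with $n$ identity units per layer. The $i$-th output is $\sum_{\ell=2}^LT_\ell^i$.

*Step 2: Approximation error.* Let $\delta\to0$. By induction on $\ell$, we have $y_{\ell,\nu}\to G_{\ell,\nu}$ uniformly on compact sets of $(x,\theta)$. Consequently
$$T_\ell^i\to\sum_{\mu\in\Lambda_{\ell-1}}\sum_{\nu\in\Lambda_\ell^i}b^\ell_{\mu\nu}\,G_{\ell-1,\mu}G_{\ell,\nu}$$
in the same sense. By (3), the outputs converge to the required Gaussian sums. Fix a small $\delta$ and apply Lemma 1. ∎

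It remains to choose the sets so that their sums cover a grid with little overlap.

**Lemma 3.** *a) Let $d=1$ and $L\ge2$, and let $k_*=\min_\ell k_\ell$ be sufficiently large. Then the Gaussian sums with centers $\{0,\dots,N-1\}$ are representable with widths $\mathbf k$ for some $N\ge(1-ck_*^{-1/2})W_0$.*

*b) Fix $L\ge2$, $n\in\mathbb N$ and a nonempty finite set $X\subset[0,1)^d$. As $m\to\infty$, $n$ Gaussian sums with centers $X+\{0,\dots,m-1\}^d$ are jointly representable with $L$ hidden layers of width*
$$(1+o(1))\Bigl(\frac{n|X|m^d}{L-1}\Bigr)^{1/2}.$$

**Proof.** In both parts we use that an arithmetic progression whose length is divisible by $\rho$ has the form $U\oplus V$ with $|V|=\rho$.

a) Put $\rho=\lceil\sqrt{k_*}\rceil$. Let $n_\ell$ be the largest multiple of $\rho$ with $n_\ell(1+2/\rho)+\rho+4\le k_\ell$. Then $n_\ell\ge(1-ck_*^{-1/2})k_\ell$. Put $n_{L+1}=0$ and $\Lambda_{L+1}=\emptyset$.

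Let $\Lambda_1,\Lambda_3,\dots$ be consecutive intervals of integers with lengths $n_1,n_3,\dots$. For even $\ell$, the set $\Lambda_{\ell-1}\cup\Lambda_{\ell+1}$ is then an interval of length $n_{\ell-1}+n_{\ell+1}$. Let $\Lambda_\ell$ be a progression with this difference and $n_\ell$ terms. Then
$$\Lambda_\ell+(\Lambda_{\ell-1}\cup\Lambda_{\ell+1})$$
is an interval of length $n_\ell(n_{\ell-1}+n_{\ell+1})$. We choose the starting points of the progressions so that these intervals are consecutive and begin at $0$.

Lemma 2 with $n=1$ now applies, with $N=\sum_{\ell=1}^{L-1}n_\ell n_{\ell+1}$. The claim follows from $W_0\le(1+c/k_*)\sum_{\ell=1}^{L-1}k_\ell k_{\ell+1}$.

b) Put $\rho=\lceil m^{1/4}\rceil$ and $m'=\lceil m/(L-1)\rceil$. Let $u$ and then $v$ be the least multiples of $\rho$ with
$$u^{2d}\ge\frac{m^d}{(L-1)n|X|},\qquad nuv\ge m'+n.$$
Both have order $\sqrt m$. With integer indices, define
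$$\mathcal A=\{(nj_1,j_2,\dots,j_d):0\le j_1,\dots,j_d<u\},$$
$$\mathcal B=\{(nuj_1,uj_2,\dots,uj_d):0\le j_1<v,\ \ 0\le j_2,\dots,j_d<\lceil m/u\rceil\}.$$
Let $e_1$ be the first unit vector. Then $\{e_1,\dots,ne_1\}+\mathcal A+\mathcal B$ contains $\{1,\dots,m'+n\}\times\{0,\dots,m-1\}^{d-1}$.

Define $t_1=0$ and $t_{\ell-1}+t_\ell=(\ell-2)m'-n-1$, and put
$$\Lambda_\ell^i=(t_\ell+i)e_1+\begin{cases}X+\mathcal A,&\ell\text{ odd},\\ \mathcal B,&\ell\text{ even},\end{cases}\qquad\Lambda_\ell=\bigcup_{i=1}^n\Lambda_\ell^i.$$
The unions are disjoint, and the assumption of Lemma 2 holds with $|V_\ell|=\rho$. For every $i$, the set $\Lambda_{\ell-1}+\Lambda_\ell^i$ contains
$$X+\{(\ell-2)m',\dots,(\ell-1)m'-1\}\times\{0,\dots,m-1\}^{d-1}.$$
These slabs cover all required centers. Finally, both $n|X||\mathcal A|$ and $n|\mathcal B|$ are asymptotic to $(n|X|m^d/(L-1))^{1/2}$. The other contributions to the widths have smaller order. ∎

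The weights obtained in this way are very large. The next lemma avoids this by placing some narrow layers in front.

**Lemma 4.** *For every $\beta>0$ there are $L_0$ and $\gamma$, depending only on $d$ and $\beta$, with the following property. Fix $n$, let $m$ be sufficiently large, and let $(\log m)^{-2}\le\lambda\le\log m$. Consider $n$ Gaussian sums with centers $\{0,\dots,m-1\}^d$ and coefficients bounded by $m^\beta$.*

*These sums can be approximated on $[0,m]^d$ with error $m^{-\beta}$ by a sigmoid network with $L_0$ hidden layers of width $O(m^{2/5})$, followed by two hidden layers of width $(1+o(1))((n+1)m^d)^{1/2}$. Its weights are continuous in the coefficients and bounded by $m^\gamma$.*

The proof is given in the Supplement.

### 3.3 Approximation of trigonometric polynomials

For $\xi\in\mathbb R^d$ and $\omega'>0$, put $J(\xi)=\{l\in\mathbb Z^d:\|\xi+2\pi l\|<\omega'\}$. We say that a finite set $X\subset[0,1)^d$ *resolves* $\omega'$ if, for every $\xi$, the vectors $(e^{-2\pi il\cdot x})_{x\in X}$ with $l\in J(\xi)$ are linearly independent. The set $X=\{0\}$ resolves $\pi$, since then $|J(\xi)|\le1$.

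Put $\Gamma_m=\{-\lceil\sqrt m\rceil-1,\dots,m+\lceil\sqrt m\rceil\}^d$. This grid has $(1+o(1))m$ points per side.

**Lemma 5.** *Let $X$ resolve $\omega'$, and let $0<\omega<\omega'$ and $\beta>0$. There are $\gamma_1,\gamma_2>0$ such that the following holds for large $m$ and $\lambda=1/(\gamma_1\log m)$.*

*For every real-valued finite sum $T(y)=\sum_\xi b_\xi e^{i\xi\cdot y}$ with all $\|\xi\|\le\omega$, there is a Gaussian sum $S$ with centers $X+\Gamma_m$ and*
$$\|T-S\|_{\infty,[0,m]^d}\le m^{-\beta}\sum_\xi|b_\xi|.$$
*Its coefficients are real-linear in $(b_\xi)$ and bounded by $m^{\gamma_2}\sum_\xi|b_\xi|$.*

**Proof.** It suffices to approximate one wave $e^{i\xi\cdot y}$, and then to take sums and real parts. For $\|\xi\|\le\omega$ only finitely many sets $J(\xi)$ occur, and each contains $0$. So there are numbers $h_x$, bounded uniformly in $\xi$, with
$$\sum_{x\in X}h_xe^{-2\pi il\cdot x}=\mathbf 1_{\{l=0\}}\qquad(l\in J(\xi)).$$
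Poisson's summation formula gives
$$\sum_{z\in x+\mathbb Z^d}e^{i\xi\cdot z}e^{-\lambda\|y-z\|^2}=\Bigl(\frac\pi\lambda\Bigr)^{d/2}\sum_{l\in\mathbb Z^d}e^{-\|\xi+2\pi l\|^2/(4\lambda)}\,e^{i(\xi+2\pi l)\cdot y}\,e^{-2\pi il\cdot x}.$$
Multiply by $h_x(\lambda/\pi)^{d/2}e^{\|\xi\|^2/(4\lambda)}$ and sum over $x\in X$. The right-hand side becomes
$$e^{i\xi\cdot y}+O\bigl(e^{-(\omega'^2-\omega^2)/(4\lambda)}\bigr).$$
The remainder is $O(m^{-\beta-1})$ if $\gamma_1$ is large. The coefficients on the left are $O(m^{\gamma_1\omega^2/4})$. Centers outside $X+\Gamma_m$ have distance at least $\sqrt m$ from $[0,m]^d$. Their total contribution is therefore smaller than every negative power of $m$. ∎

## 4 Proof of the main results

Our lower bounds use the following standard argument [5]. Suppose a class contains the sphere of radius $t$ about $0$ in a linear space of dimension greater than $n$. By the Borsuk–Ulam theorem, every continuous map into $\mathbb R^n$ takes the same value at two points $g$ and $-g$ of this sphere. One of these two functions is then reconstructed with error at least $t$.

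### 4.1 Proof of Theorem 1

We use the following theorem of Korneichuk [8, Chapter 7]. *Every $2\pi$-periodic $(p,1)$-smooth function has uniform distance at most $K_pN^{-p}$ from the trigonometric polynomials of degree less than $N$.*

*Step 1: Upper bound.* Let $\varphi:\mathbb R\to[-a,a]$ be the $4a$-periodic zigzag function with slopes $\pm1$ and $\varphi(x)=x$ on $Q$. Let $f_1$ be the $4a$-periodic function with mean zero whose $q$-th derivative is $f^{(q)}\circ\varphi$ minus its mean. Then $f_1$ is $(p,C)$-smooth. On $Q$, the difference $f-f_1$ is a polynomial $P$ of degree at most $q$. Both $f_1$ and $P$ depend continuously on $f$.

Let $T_1$ be the best uniform approximation of $f_1$ by $4a$-periodic trigonometric polynomials of degree less than $N$. It is unique, and hence continuous in $f$. Multiply $P$ by a fixed smooth cutoff that equals $1$ on $Q$ and is supported in $(-2a,2a)$. Let $T_2$ be the Fourier sum of degree $N-1$ of the $4a$-periodic extension of this product.

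Then $T=T_1+T_2$ has uniformly bounded coefficients, and uniformly on $\mathcal H$
$$\|f-T\|_{\infty,Q}\le(1+o(1))\,CK_p\Bigl(\frac{2a}{\pi N}\Bigr)^p.$$

Fix $\eta\in(0,1)$, and put $m=\lfloor(1-\eta)W_0\rfloor$ and $N=\lfloor(1-\eta)m\rfloor$. In the variable $y=m(x+a)/(2a)$, the frequencies of $T$ are bounded by $(1-\eta)\pi$. Lemma 5 with $X=\{0\}$ and $\beta=p+2$ replaces $T$ by a Gaussian sum with $(1+o(1))m$ consecutive centers. The error is $O(m^{-p-1})$.

By Lemma 3 a), this sum is representable with widths $\mathbf k$ once $\min_\ell k_\ell$ exceeds a bound that does not depend on $L$. Letting $\eta\to0$ gives the upper bound.

*Step 2: Lower bound.* We follow the classical spline argument of Tikhomirov and Korneichuk (see [8]). Choose $N$ with $W_0<2N\le W_0+2$, and put
$$\phi(x)=C\Bigl(\frac a{\pi N}\Bigr)^p\Psi\Bigl(\frac{\pi Nx}a\Bigr).$$
The knots $(a/N)\mathbb Z$ divide $Q$ into $2N$ intervals $I_i$. Let $\mathcal V$ be the space of $2a$-periodic $C^q$ functions $g$ such that $g^{(q)}=b_i\phi^{(q)}$ on $I_i$ for some real numbers $b_i$. Then $\dim\mathcal V=2N$: if $q\ge1$, periodicity removes one degree of freedom and the additive constant restores it.

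Let $g\in\mathcal V$ satisfy $\|g\|_\infty<\|\phi\|_\infty$. We claim that all $|b_i|\le1$. Suppose instead that $|b_j|=\max_i|b_i|>1$. Since $\phi(x+a/N)=-\phi(x)$, the function $\phi-g/b_j$ has at least $2N$ sign changes per period. By Rolle's theorem, so does its $q$-th derivative. But this derivative has constant sign on each $I_i$ and vanishes on $I_j$, so it has fewer than $2N$ sign changes. This proves the claim.

Now let $x$ and $x'$ have distances $u$ and $v$ from the knots. If they lie in the same interval, then
$$|g^{(q)}(x)-g^{(q)}(x')|\le\tfrac C2|(2u)^s-(2v)^s|\le C|x-x'|^s.$$
Otherwise $u+v\le|x-x'|$, and concavity gives
$$|g^{(q)}(x)-g^{(q)}(x')|\le\tfrac C2\bigl((2u)^s+(2v)^s\bigr)\le C|x-x'|^s.$$
So $g$ is $(p,C)$-smooth. Both $\|g\|_\infty$ and $\|g^{(q)}\|_\infty$ tend to zero as $N\to\infty$, uniformly in $g$. By periodicity, the intermediate derivatives do too. Thus $g\in\mathcal H$ for large $N$, and the Borsuk–Ulam argument yields
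$$E(\mathbf k)\ge\|\phi\|_\infty\ge CK_p\Bigl(\frac{2a}{\pi(W_0+2)}\Bigr)^p.\qquad∎$$

### 4.2 Idea of the proof of Theorem 2

Put $\mathcal H_0=\mathcal H(p,1,0)$. Let $\delta_n^0$ be the infimum of the accuracies of codes of length $n$ for $\mathcal H_0$ on $[-\frac12,\frac12]^d$. We define
$$\kappa=\liminf_{n\to\infty}n^{p/d}\delta_n^0.$$

We will use the following elementary codes. Consider a fixed class $\mathcal H(p',C',B')$ and a box $D$ whose sides are at least $\epsilon^{1/p'}$. Record the Taylor coefficients on a grid whose mesh is a small multiple of $\epsilon^{1/p'}$, and combine the Taylor polynomials by a partition of unity. This gives a code of accuracy $\epsilon$ and length at most
$$c'\operatorname{vol}(D)\,\epsilon^{-d/p'},\tag{4}$$
where $c'$ depends only on the class.

In particular $\kappa<\infty$. To see that $\kappa>0$, apply the Borsuk–Ulam argument to the span of $n+1$ disjoint smooth bumps. They can be chosen to vanish near the origin, with diameter of order $n^{-1/d}$ and height of order $n^{-p/d}$.

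For $v\in\mathcal H_0$, the function $C(2a)^pv(\cdot/(2a))$ belongs to $\mathcal H$. Therefore
$$\delta_n\ge(\kappa-o(1))\,C(2a)^pn^{-p/d}.\tag{5}$$

To match (5), we fix one nearly optimal code for $\mathcal H_0$ and use it on each of $m^d$ small cubes. The proof has four key steps:

1. Subtract the low frequencies of $f$, so that the local remainders lie in a compact set independent of $m$.
2. Encode these remainders, using short additional codes near the faces of the cubes.
3. Store the code words as coefficients of Gaussian sums, and decode them by one hidden layer of bounded width.
4. Count the weights.

We work with the $(p,1)$-smooth function
$$F(y)=\frac{f(-a\mathbf 1+hy)}{Ch^p},\qquad h=\frac{2a}m,$$
which has to be approximated on $[0,m]^d$. We assume $m\ge3$.

### 4.3 Key step 1: Removing the low frequencies

**Lemma 6.** *There is a constant $c_0$, independent of $m$ and $f$, with the following property. Put $\mathcal R=\mathcal H(q+2,c_0,c_0)$. For each $f\in\mathcal H$ there is a real $3m$-periodic trigonometric polynomial $g=\sum_{\|\xi\|\le1}b_\xi e^{i\xi\cdot y}$ with $\sum_\xi|b_\xi|\le cm^{p+d}$ such that, for all $z\in[-1,m+1]^d$,*
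$$(F-g)(z+\cdot)=v_z+u_z,\qquad v_z\in\mathcal H_0,\quad u_z\in\mathcal R.$$
*The functions $g$, $v_z$ and $u_z$ depend continuously on $f$.*

**Proof.** Multiply $f$ by a fixed smooth cutoff that equals $1$ on $[-2a,2a]^d$ and is supported in $(-3a,3a)^d$. Extend the product with period $6a$, and rescale it as above. The result $\tilde F$ is $3m$-periodic, $(p,c)$-smooth and bounded by $cm^p$. It agrees with $F$ near $[-1,m+1]^d$.

Fix a real even Schwartz function $\phi$ whose Fourier transform is supported in the unit ball and equals $1$ near $0$. Put $g=\phi*\tilde F$. This is a trigonometric polynomial with at most $cm^d$ coefficients, each bounded by $cm^p$.

For $z\in\mathbb R^d$, let $P_z$ be the Taylor polynomial of $\tilde F$ of degree $q$ at $z$. Convolution with $\phi$ reproduces polynomials, so
$$g-P_z=\phi*(\tilde F-P_z),\qquad|\tilde F(y)-P_z(y)|\le c\|y-z\|^p.$$
Placing the derivatives on $\phi$, we see that all derivatives of $g-P_z$ of order at most $q+2$ are bounded by $c$ at $z$. Since $z$ is arbitrary, the derivatives of $g$ of order $q+2$ are bounded by $c$ everywhere. Hence $u_z=(P_z-g)(z+\cdot)$ and $v_z=(F-P_z)(z+\cdot)$ have the required properties. ∎

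### 4.4 Key step 2: Codes on shifted partitions

Fix $\eta\in(0,\frac14)$. Choose an even continuous function $w_{1/2}:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac\eta2,\frac\eta2]$ and vanishes outside $I_{1/2}=[-\eta,\eta]$. Put $w_0(y)=1-w_{1/2}(\frac12-|y|)$ for $|y|\le\frac12$, and $w_0(y)=0$ otherwise. This function vanishes outside $I_0=[-\frac{1-\eta}2,\frac{1-\eta}2]$.

For $t\in\{0,\frac12\}^d$, let $w_t(y)=\prod_jw_{t_j}(y_j)$ and $I_t=\prod_jI_{t_j}$. Then
$$\sum_t\sum_{z\in t+\mathbb Z^d}w_t(y-z)=1.\tag{6}$$
Every $I_t$ lies in the open cube $(-\frac12,\frac12)^d$. For $t\ne0$ its volume is at most $2\eta$.

**Lemma 7.** *There is an integer $n\ge1/\eta$ such that the following holds with $\epsilon=(\kappa+\eta)n^{-p/d}$. For every $t$, the sums $v+u$, parametrized by $(v,u)\in\mathcal H_0\times\mathcal R$, have a code $(A_t,\Phi_t)$ on $I_t$ of accuracy $(1+\eta)\epsilon$ and length $n_t$, where*
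$$n_0\le(1+\eta)n,\qquad n_t\le c\eta n\quad(t\ne0).$$

**Proof.** We encode $v$ and $u$ separately. By the definition of $\kappa$, there are arbitrarily large $n$ for which $\mathcal H_0$ has a code on $I_0$ of length $n$ and accuracy $\epsilon$. For $t\ne0$ and large $n$, (4) gives a code for $\mathcal H_0$ on $I_t$ of accuracy $\epsilon$ and length at most $c\eta\epsilon^{-d/p}\le c\eta n$.

Again by (4), the class $\mathcal R$ has a code on $[-\frac12,\frac12]^d$ of accuracy $\eta\epsilon$ and length at most $c(\eta\epsilon)^{-d/(q+2)}$. This is $o(n)$ because $p<q+2$. We choose $n$ so large that it is at most $\eta n$. ∎

From now on these codes are fixed. For $z\in t+\mathbb Z^d$, put $\theta_z=A_t(v_z,u_z)$ if $z\in[-1,m+1]^d$, and $\theta_z=0$ otherwise. Define
$$H_t(y)=\sum_{z\in t+\mathbb Z^d}w_t(y-z)\,\Phi_t(\theta_z,y-z),$$
where a summand is zero if $y-z\notin I_t$. By (6),
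$$\Bigl\|F-g-\sum_tH_t\Bigr\|_{\infty,[0,m]^d}\le(1+\eta)\epsilon.\tag{7}$$

### 4.5 Key step 3: Decoding by one hidden layer

Put
$$S_t(y)=\sum_{z\in t+\mathbb Z^d}\theta_z\,e^{-\lambda\|y-z\|^2},\qquad Z_t(y)=\sum_{z\in t+\mathbb Z^d}e^{-\lambda\|y-z\|^2}.$$
Let $\mathbf S$ collect the $S_t$ with $t\in\{0,\frac12\}^d$. Let $\mathbf Z$ collect the $Z_t$ with $t\in\{0,\frac14,\frac12,\frac34\}^d$.

**Lemma 8.** *There are $\lambda>0$ and a sigmoid network $f_{dec}$ with one hidden layer, both independent of $m$ and $f$, such that*
$$\|F-g-f_{dec}(\mathbf Z,\mathbf S)\|_{\infty,[0,m]^d}\le(1+3\eta)\epsilon.$$

**Proof.** *Step 1: Recovering the code word.* The function
$$\tilde\Phi_t(\theta,y)=\sum_{z\in t+\mathbb Z^d}w_t(y-z)\,\Phi_t(\theta,y-z)$$
is continuous on the compact space $[-1,1]^{n_t}\times\mathbb R^d/\mathbb Z^d$. The quotient $S_t/Z_t$ always lies in $[-1,1]^{n_t}$. If $y-z\in I_t$ for some $z\in t+\mathbb Z^d$, then
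$$\Bigl\|\frac{S_t(y)}{Z_t(y)}-\theta_z\Bigr\|_\infty\le2\Bigl(1-\frac{e^{-\lambda\|y-z\|^2}}{Z_t(y)}\Bigr).$$
As $\lambda\to\infty$ this tends to zero uniformly, because $I_t$ is a compact subset of $(-\frac12,\frac12)^d$. If there is no such $z$, both $H_t(y)$ and $\tilde\Phi_t(\cdot,y)$ vanish. We can therefore fix $\lambda$ so that $\sum_tH_t(y)$ differs by at most $\eta\epsilon$ from
$$\sum_t\tilde\Phi_t\bigl(S_t(y)/Z_t(y),\,y\bigr).\tag{8}$$

*Step 2: Recovering the position.* We have $Z_t(y)=\prod_j\vartheta(y_j-t_j)$, where $\vartheta(u)=\sum_{l\in\mathbb Z}e^{-\lambda(u-l)^2}$. By Poisson's formula and Jacobi's triple product, $\vartheta(u)$ is a positive multiple of
$$\prod_{l\ge1}\bigl(1+2\varrho^{2l-1}\cos2\pi u+\varrho^{4l-2}\bigr),\qquad\varrho=e^{-\pi^2/\lambda}.$$
It is thus strictly increasing in $\cos2\pi u$. Hence the quotients $\vartheta(y_j)/\vartheta(y_j-\frac12)$ and $\vartheta(y_j-\frac14)/\vartheta(y_j-\frac34)$ determine $\cos2\pi y_j$ and $\sin2\pi y_j$. Both are quotients of components of $\mathbf Z$, so $\mathbf Z$ is a homeomorphism from $\mathbb R^d/\mathbb Z^d$ onto its image.

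It follows that (8) is a fixed continuous function of $(\mathbf Z,\mathbf S)$ on the fixed compact set
$$\bigl\{\bigl(\mathbf Z(y),(Z_t(y)\theta^t)_t\bigr):y\in\mathbb R^d/\mathbb Z^d,\ \theta^t\in[-1,1]^{n_t}\bigr\}.$$
By the universal approximation theorem [2], a network with one hidden layer approximates this function within $\eta\epsilon$. Together with (7), this proves the lemma. ∎

### 4.6 Key step 4: Counting the weights

Let $m\to\infty$, with $\eta$, $n$, $\lambda$ and $f_{dec}$ fixed. Each $S_t$ consists of $n_t$ Gaussian sums with centers in $t+\Gamma_m$. Restricting $Z_t$ to the centers $t+\Gamma_m$ changes it by $o(1)$ on $[0,m]^d$. Lemma 5, with $X=\{0\}$, $\omega=1$ and $\beta=p+d+1$, replaces $g$ by a further Gaussian sum with error $o(1)$. This last sum has its own value of $\lambda$. All coefficients are continuous in $f$.

**Proof of Theorem 2 a).** We compute all these sums in parallel, with error $o(1)$, using Lemma 3 b) with $L-1$ hidden layers. For large $m$ the total width is at most
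$$(1+o(1))\Bigl(\frac{m^d}{L-2}\Bigr)^{1/2}\Bigl(\sum_t\sqrt{n_t}+4^d+1\Bigr)\le(1+c\sqrt\eta)\Bigl(\frac{nm^d}{L-2}\Bigr)^{1/2}.\tag{9}$$
The last hidden layer contains the neurons of $f_{dec}$. One more neuron passes on the value of $g$, using
$$\bigl|4R\bigl(\sigma(u/R)-\tfrac12\bigr)-u\bigr|\le|u|^3/R^2\tag{10}$$
with large $R$. The width of this layer does not depend on $m$.

Since $f_{dec}$ is Lipschitz continuous, the resulting network approximates $F$ within $(1+4\eta)\epsilon$ for large $m$. After rescaling, it approximates $f$ on $Q$ within
$$(1+4\eta)(\kappa+\eta)\,C(2a)^p\,(nm^d)^{-p/d}.$$

Given $r$, let $m$ be the largest integer for which the right-hand side of (9) is at most $r$. Since $W_0\sim(L-2)r^2$, we have $nm^d\sim(1+c\sqrt\eta)^{-2}W_0$. Letting first $r\to\infty$ and then $\eta\to0$ gives
$$\limsup W_0^{p/d}E(\mathbf k)\le\kappa\,C(2a)^p.$$
With (1) and (5), this proves a).

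For $\mathbf k=(r,r,\lceil\sqrt r\rceil)$, the ratio of consecutive values of $W_0$ tends to $1$. As $\delta_n$ is monotone, its asymptotic formula holds along all integers $n$. ∎

**Proof of Theorem 2 b).** We use Lemma 4 in place of Lemma 3 b). By Lemmas 5 and 6, all coefficients are bounded by $m^\beta$ for some $\beta=\beta(p,d)$ and all large $m$. Both values of $\lambda$ are then in the admissible range.

The two wide layers have width at most $(1+c\sqrt\eta)(nm^d)^{1/2}$. We take the largest $m$ for which this is at most $r$. Then $m=O(r^2)$, so the initial layers have width $O(r^{4/5})$.

The weights of $f_{dec}$ do not depend on $m$, and in (10) a fixed power of $m$ suffices for $R$. Merging affine maps and rescaling preserve polynomial bounds. So all weights are at most $r^{\gamma(p,d)}$ for large $r$. Since $W_0\sim r^2$, we conclude as in a). ∎

### 4.7 Proof of Theorem 3

*Step 1: Lower bound.* Consider the real trigonometric polynomials with frequencies $\pi j/a$, where $j\in\mathbb Z^d$ and $0<\|j\|\le N$. They form a space of dimension $(1+o(1))v_dN^d$. By Parseval's identity, its $L_2$ ball of radius $C(a/(\pi N))^p$ lies in $\mathcal S$. Take the least $N$ for which the dimension exceeds $W_0$, and apply the Borsuk–Ulam argument.

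*Step 2: Upper bound.* Fix $R\in\mathbb N$, and put $\omega=2\pi R$ and $\omega'=2\pi(R+1)$. Every set $J(\xi)$ has at most
$$n_R=\lceil v_d(R+1+\sqrt d)^d\rceil$$
elements. Distinct characters are linearly independent. So for every finite $J\subset\mathbb Z^d$, the determinant of $(e^{-2\pi il\cdot x_k})_{l\in J,\,k\le|J|}$ is a nonzero analytic function of the points $x_k$. Therefore almost every set $X$ of $n_R$ points resolves $\omega'$. Fix such a set.

For $f\in\mathcal S$, the Fourier sum over $\|j\|\le Rm$ has $L_2$ error at most $C(a/(\pi Rm))^p$. It has $O(m^d)$ bounded coefficients. In the variable $y=m(x+a\mathbf 1)/(2a)$, its frequencies have norm at most $\omega$. Lemma 5 with $\beta=p+d+1$ replaces it by a Gaussian sum with centers $X+\Gamma_m$, with error $o(m^{-p})$.

By Lemma 3 b), this sum is representable with $L$ layers of width $r$ for some $m$ with $n_Rm^d\sim(L-1)r^2\sim W_0$. Hence
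$$\limsup_{r\to\infty}W_0^{p/d}E_2(\mathbf k)\le C\Bigl(\frac a\pi\Bigr)^p\Bigl(\frac{n_R}{R^d}\Bigr)^{p/d}.$$
Letting $R\to\infty$ completes the proof. ∎

## Supplement

**Proof of Lemma 4.** We factor the Gaussian sums into coarse windows and periodic functions, all bounded by $1$. Implied constants may depend on $n,d,\beta$. Exponents of $m$ depend only on $d$ and $\beta$. We call a quantity *negligible* if it is smaller than every negative power of $m$ as $m\to\infty$. Put
$$M=\Bigl\lceil\Bigl(\frac{m^d}{n+1}\Bigr)^{1/(2d)}\Bigr\rceil,\qquad\tau=\lceil m^{2/5}\rceil,\qquad M'=M+5\tau,\qquad V=m^{3/4}.$$

*Step 1: Windows.* For $b\in\{0,\dots,\lceil m/M\rceil\}^d$, define
$$w_b(x)=\exp\Bigl(-\frac{\|x-Mb\|^2}V-\sum_{j=1}^d\zeta(x_j)\Bigr),\qquad\zeta(u)=\log\sum_{l=0}^{\lceil m/M\rceil}e^{-(u-Ml)^2/V}.$$
These functions sum to $1$. If $x\in[0,m]^d$ and $\|x-Mb\|_\infty>M/2+\tau$, then $w_b(x)\le e^{-M\tau/V}$, which is negligible.

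*Step 2: Periodic factors.* For $|u|\le\frac12$, the power series of $\arcsin^2$ gives $u^2=\sum_{l\ge1}a_l\sin^{2l}(\pi u)$, with $a_l>0$ and $a_1=\pi^{-2}$. Let $P$ be the sum of the terms with $l<J$, where $J\ge2$. For $|u|\le\frac12$,
$$4u^2/\pi^2\le P(u)\le u^2,\qquad u^2-P(u)=O(u^{2J}).$$
For $\mu\in\{0,\dots,M'-1\}^d$, put
$$K_\mu(x)=\exp\Bigl(-\lambda M'^2\sum_{j=1}^dP\Bigl(\frac{x_j-\mu_j}{M'}\Bigr)\Bigr).$$
With $\varrho=\operatorname{dist}(x,\mu+M'\mathbb Z^d)$, the mean value theorem gives
$$|K_\mu(x)-e^{-\lambda\varrho^2}|=O\bigl(\lambda M'^{2-2J}\varrho^{2J}e^{-4\lambda\varrho^2/\pi^2}\bigr)=O\bigl((\lambda M'^2)^{1-J}\bigr).$$
Fix $J$ so that this is $O(m^{-2\beta-d-1})$.

Let $z(b,\mu)$ be the unique point of $\mu+M'\mathbb Z^d$ in the cube $Mb+[-M'/2,M'/2)^d$. Let $\theta^i_{b\mu}$ be the coefficient of the $i$-th Gaussian sum $S^i$ at this point, or $0$ if the point is not a center.

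Suppose $\|x-Mb\|_\infty\le M/2+\tau$. Then every lattice point within distance $\tau$ of $x$ lies in this cube, and it is the point of its residue class nearest to $x$. Gaussians centered further than $\tau$ from $x$ are negligible. Together with Step 1, this shows that on $[0,m]^d$
$$S^i(x)=\sum_{b,\mu}\theta^i_{b\mu}\,w_b(x)K_\mu(x)+O(m^{-\beta-1}).\tag{11}$$

*Step 3: The two wide layers.* Both $\log w_b$ and $\log K_\mu$ are affine, with polynomially bounded coefficients, in the $O(1)$ functions
$$x_j,\quad x_j^2,\quad\zeta(x_j),\quad\cos(2\pi lx_j/M'),\quad\sin(2\pi lx_j/M')\qquad(j\le d,\ l<J).\tag{12}$$
Take these functions as the inputs of an ideal network. Its first layer computes the $w_b$ and passes on the inputs. Its second layer computes
$$K_\mu\qquad\text{and}\qquad y_\mu^i=K_\mu\exp\Bigl(\delta\sum_b\theta^i_{b\mu}w_b\Bigr),\qquad\delta=m^{-3\beta-d-1}.$$
By (11), the output $\delta^{-1}\sum_\mu(y^i_\mu-K_\mu)$ equals $S^i+O(m^{-\beta-1})$. The widths are $(\lceil m/M\rceil+1)^d+O(1)$ and $(n+1)M'^d$. Both are asymptotic to $((n+1)m^d)^{1/2}$.

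All coefficients are polynomially bounded, and all arguments of exponential units are at most $1$. So there is an exponent $\gamma'$ such that errors of size $m^{-\gamma'}$ in all inputs and units change the outputs by $O(m^{-\beta-1})$. By (2) and (10), each unit can be replaced to this accuracy by one sigmoid neuron with polynomially bounded weights. These weights are continuous in $\theta$.

*Step 4: The narrow layers.* It remains to compute the functions (12), which do not depend on $\theta$, with error $m^{-\gamma'}$.

For $j\ge2$, the $j$-th derivative of $\zeta(u)+u^2/V$ is $(2M/V)^j$ times the $j$-th cumulant of the distribution on $l$ with probabilities proportional to $e^{-(u-Ml)^2/V}$. A point at distance $i$ from its mode has probability at most $e^{-i(i-1)M^2/V}$. Since $M^2\ge V$, these cumulants are bounded uniformly in $u$ and $m$.

Let $p'\ge3$ be an integer, and let $\varphi$ be one of the univariate functions in (12). It follows that the derivatives of $\varphi(m\,\cdot)$ up to order $p'$ are $O(m^{2+3p'/4})$ on $[-2,2]$. For order $p'$ this holds on all of $\mathbb R$.

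We now use Theorem 1 of [9] with $d=a=1$. It applies to every $(p',1)$-smooth function whose derivatives of order less than $p'$ are bounded by $1$ on $[-2,2]$. It gives a sigmoid network of depth $L_0(p')$, width $O(N)$ and weights polynomial in $N$, with error $O(N^{-2p'})$ on $[-1,1]$.

Normalize $\varphi(m\,\cdot)$ and take $N=\lceil m^{2/5}\rceil$. This approximates $\varphi$ on $[0,m]$ with error $O(m^{2-p'/20})$. For $p'>20(\gamma'+2)$ and large $m$, this error is at most $m^{-\gamma'}$. We run these networks in parallel and compose them with the network of Step 3. ∎
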